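# On the Long-Run Value of Strategic Evasion against a Greedy Interdictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential interdiction model of Ketkov and Prokopyev, in which a greedy interdictor blocks up to $k$ arcs per epoch and learns the network from the evader's paths. Over two epochs, greedy evasion is known to be arbitrarily worse than strategic evasion. We ask how much of this advantage survives over $n^\gamma$ epochs in simple $n$-node networks, for fixed $k\ge2$ and $n\to\infty$. Under the semi-oracle tie-breaking rule of that model, the worst-case ratio of the greedy loss to the optimal loss in directed networks is unbounded for $\gamma<2$ and equals $1$ for $\gamma>2$. In undirected networks it is unbounded for $\gamma<1$ and equals $3$ for $3/2<\gamma<2$. Our main results concern the undirected horizons in between. The ratio is at most $3+2\ln(2k+2)$ for every $\gamma>1$, and it is $\Omega(\log k/\log\log k)$ when $\gamma>1$ is close enough to $1$ in terms of $k$. The upper bounds hold for any initial information and any tie-breaking. The lower bounds depend on how ties are broken, but need no initial information and also apply to the look-ahead heuristic of Ketkov and Prokopyev.

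## 1. Introduction

In shortest path interdiction, an interdictor removes a limited number of arcs so as to make an evader's cheapest route as expensive as possible [10]. Borrero et al. [6, 7] introduced a repeated version in which the interdictor sees only part of the network and discovers the rest by watching the evader. They showed that blocking $k$ most vital arcs of the known network has finite regret against a *greedy* evader, who always takes a shortest available path.

Ketkov and Prokopyev [11] examined this interaction from the evader's side. They proved that optimal evasion is $NP$-hard, and that for two epochs greedy evasion has no constant approximation factor. They also proposed a two-step look-ahead heuristic and tested it for up to ten epochs. Their example for long horizons [11, Example 2] has an additive gain that does not grow with the horizon, so the ratio of the two losses tends to one.

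This leaves open how far any evasion policy can improve on the greedy one in the long run. Let $\vec\rho_k(\gamma)$ and $\rho_k(\gamma)$ be the limiting worst-case ratios of the greedy loss to the optimal loss over $n^\gamma$ epochs, in directed and undirected networks, respectively (Definition 1). For fixed $k\ge2$ and the semi-oracle interdictor of [11], we obtain the following.

| Horizon $n^\gamma$ | $\vec\rho_k(\gamma)$ | $\rho_k(\gamma)$ |
|---|---|---|
| $0<\gamma<1$ | $\infty$ | $\infty$ |
| $1<\gamma\le 3/2$ | $\infty$ | between $3$ and $\min\{k+1,\ 3+2\ln(2k+2)\}$ |
| $3/2<\gamma<2$ | $\infty$ | $3$ |
| $\gamma>2$ | $1$ | $1$ |

The logarithm in the second row is nearly best possible:
$$\Omega\Big(\frac{\log k}{\log\log k}\Big)\ \le\ \sup_{\gamma>1}\rho_k(\gamma)\ \le\ 3+2\ln(2k+2).$$

The closest techniques come from fault-tolerant network design. Preserving one distance exactly under two failures may require $\Omega(n^2)$ edges [4]. On the other hand, $O(kn)$ edges preserve distances from a source within a factor $2k+1$ under $k$ failures [3]. In these results a designer chooses the subgraph, whereas our interdictor receives it from his opponent, one path at a time. Our process is closer to the greedy construction of fault-tolerant spanners [5, 13]. The method of [5] gives $\rho_k(\gamma)\le 2g-1$ for integers $g$ with $\gamma>1+1/g$, which diverges as $\gamma\to1$. Combining it with an argument of Afek et al. [1] gives $\rho_k(\gamma)\le k+1$. Our main upper bound replaces this linear dependence on $k$ by a logarithmic one.

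The paper is organized as follows.

- Section 2 recalls the model and introduces *runs*, which describe the epochs that are cheap for the evader.
- Section 3 relates the ratio to the length of runs and derives the exact values in the table.
- Section 4 proves the logarithmic bound by bounding from below the loss of every evasion policy.
- Section 5 constructs networks that nearly attain it.

**Notation.** Let $G=(V,A)$ be a simple network with at most $n$ nodes, nonnegative costs, source $s$ and destination $f$. In an undirected network we call the arcs edges. An edge can be traversed both ways, and is revealed or blocked as a whole. The cost of a path or edge set $P$ is $\ell(P)$. The least cost of an $s$–$f$ path in $H$ is $z(H)$, which is infinite if there is no such path. We write $H-I$ for $H$ without the arcs of $I$.

## 2. Mathematical Model

The interdictor initially knows a set $A_0\subseteq A$ and its costs. In epoch $t=1,\dots,T$ he blocks a set $I_t$, the evader travels along an $s$–$f$ path $P_t$ in $G-I_t$, and the known set becomes $A_t=A_{t-1}\cup P_t$. Following [11], we assume the following.

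**A1.** The interdictor is greedy: $I_t$ maximizes $z(G[A_{t-1}]-I)$ over $I\subseteq A_{t-1}$ with $|I|\le k$.

**A2.** The value $z^*=\max_{|I|\le k}z(G-I)$ is finite.

**A3.** The evader knows the instance. Her policy $\pi$ maps the history, including $I_t$, to $P_t$.

The interdictor is a *semi-oracle* [11, Definition 3] if, among the maximizers in A1, he selects one for which the current loss under $\pi$ is largest. The resolution of the remaining ties does not affect our results. Let $L^\pi_T=\sum_t\ell(P_t)$. Denote the loss of the greedy policy by $L_T^{SP}$ and the least loss of any policy by $L_T^{OPT}$.

**Definition 1.** For $\gamma>0$ and $T=\lfloor n^\gamma\rfloor$, let
$$\rho_k(\gamma)=\limsup_{n\to\infty}\ \sup_{G,A_0}\ \frac{L_T^{SP}}{L_T^{OPT}},$$
where $G$ is undirected with at most $n$ nodes, the interdictor is a semi-oracle, and $0/0=1$. Define $\vec\rho_k(\gamma)$ in the same way for directed networks.

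**Definition 2.** Let $\alpha>1$. A *$(k,\alpha)$-run* of length $R$ consists of networks $H_0\subseteq\dots\subseteq H_R$ and, for each *round* $r=1,\dots,R$, a set $I_r$ of at most $k$ arcs and an $s$–$f$ path $P_r$ in $H_r-I_r$, such that
$$\ell(P_r)\le1\qquad\text{and}\qquad z(H_{r-1}-I_r)\ge\alpha .$$
We write $d_r$ for distance in $H_{r-1}-I_r$.

Every round adds an arc, so $R\le n^2$. This is the observation behind the finite regret in [6]. A run remains a run if each $H_r$ is replaced by $P_1\cup\dots\cup P_r$, and our constructions are of this form.

**Example 1.** Take two zero-cost paths $s=a_N,\dots,a_1$ and $b_1,\dots,b_N=f$, and add all edges $a_ib_j$ with cost $1$. A similar network appears in [4]. List the pairs $(i,j)$ lexicographically. Round $(i,j)$ uses the path $a_N,\dots,a_i,b_j,\dots,b_N$ and blocks $a_ia_{i-1}$ and $b_{j-1}b_j$. Here and below, blocked edges that do not exist are ignored.

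No earlier edge joins $\{a_i,\dots,a_N\}$ to $\{b_j,\dots,b_N\}$, and every $s$–$f$ path has an odd number of unit edges. Thus we have a $(2,3)$-run of length $N^2$.

If the edges are directed as they are traversed, no earlier route survives, and we have a directed $(2,\alpha)$-run of length $N^2$ for every $\alpha$. Likewise, the rounds $(i,i)$ alone form an undirected $(2,\alpha)$-run of length $N$ for every $\alpha$. $\square$

## 3. Basic Analysis of Long Horizons

We first show that the length of runs controls the ratio in both directions.

**Lemma 1.** *Suppose that all $(k,\alpha)$-runs on at most $n$ nodes, directed or undirected as $G$ is, have length at most $R$. Then, for any $A_0$, any tie-breaking and any policy $\pi$,*
$$L^\pi_T\ge (T-R)\,z^*/\alpha\qquad\text{and}\qquad L^{SP}_T\le Tz^*.$$

*Proof.* The second inequality is immediate. For the first, assume $z^*>0$ and scale the costs so that $z^*=\alpha$. The known part of an optimal blocking set for $G$ is always feasible in A1. Hence $z(G[A_{t-1}]-I_t)\ge z^*$ for all $t$. The epochs with loss at most $1$ therefore form a run, where $H_0=G[A_0]$ and $H_r$ is the network known after the $r$-th such epoch. $\square$

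**Lemma 2.** *Let $k\ge2$. Suppose there is a $(k,\alpha)$-run of length $R\ge T$ on $n$ nodes with $z(H_R)>0$. Then there is an instance with $n+k+2$ nodes and $A_0=\emptyset$ in which, against a semi-oracle,*

1. *$L_T^{OPT}\le T+(k+1)\alpha$;*
2. *every policy that takes a shortest path in the first epoch loses at least $(T-2)\alpha$.*

*Proof.* Assume $H_r=P_1\cup\dots\cup P_r$. Add a new source and join it to the old source by a zero-cost *gate* arc. Join it to $f$ by a zero-cost *direct* arc and by $k+1$ disjoint two-arc *backup* paths of cost $\alpha$ each. Then $z^*=\alpha$.

For (1), the evader uses a new backup in each of the first $k+1$ epochs. In epoch $k+1+r$ she takes the gate and $P_r$ if the blocked set is $I'_r=I_r\cap H_{r-1}$. Otherwise she takes the direct arc, which is still unknown. The backups cap the objective in A1 at $\alpha$, and $I'_r$ attains this value. It is also the only maximizer with positive loss under this policy. By induction the semi-oracle selects $I'_r$ for every $r$.

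For (2), the first path is the direct arc, which is blocked in all later epochs. The next epoch with loss below $\alpha$, if there is one, reveals a path of cost below $\alpha$ through the gate. From then on, some maximizer contains both the gate and the direct arc. Indeed, if at most $k-2$ backups are known, all known arcs at the source can be blocked. Otherwise there are $k+1$ arc-disjoint known paths of cost at most $\alpha$, so blocking these two arcs is optimal. Such a maximizer forces a loss of $\alpha$, and the semi-oracle's choice forces at least as much. $\square$

**Remark 1.** Lemma 2 also holds for an interdictor who breaks ties by a suitable fixed ranking, as permitted in [11]. Rank $I'_1,I'_2,\dots$ first, and the sets containing the gate and the direct arc next. The set $I'_r$ ceases to be a maximizer once $P_r$ or the direct arc is known, so the same proof applies.

**Remark 2.** Part (2) covers the heuristic in [11, Algorithm 1], with any parameters. Its candidate paths must avoid an arc of the shortest path and also share an arc with it. Here the shortest path is a single arc, so the heuristic starts greedily.

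The next lemma adapts the sampling argument of Bodwin and Patel [5].

**Lemma 3.** *Fix $k$, an integer $g\ge1$ and $\varepsilon>0$. In an undirected run, all but $O(n^{1+1/g}\log n)$ rounds $r$ have the following property: the ends of every subpath $Q$ of $P_r$ are at $d_r$-distance at most $(2g-1)\big((1+\varepsilon)\ell(Q)+1/n\big)$.*

*Proof.* Divide the edges of cost at most $1$ into $O(\log n)$ classes. One class has costs at most $n^{-2}$, and within each other class costs differ by a factor of at most $1+\varepsilon$.

If the property fails for $r$, then the ends of some edge $e_r\in P_r$ are not joined in $H_{r-1}-I_r$ by at most $2g-1$ edges of its own class. In particular $e_r\notin H_{r-1}$, so these edges are distinct.

Fix a class and mark all edges independently with probability $1/(2k)$. Keep an edge $e_r$ of this class if it is marked and no edge of $I_r$ is. This has probability at least $1/(4k)$. The kept edges contain no cycle with at most $2g$ edges, because its latest edge would have an excluded detour. A graph without such cycles has $O(n^{1+1/g})$ edges by the Moore bound. Taking expectations and summing over the classes completes the proof. $\square$

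**Proposition 1.** *For fixed $k$, undirected $(k,\alpha)$-runs have length $O(n^{3/2}\log n)$ if $\alpha>3$, and at most $n^{1+o(1)}$ if $\alpha>k+1$.*

*Proof.* The first claim is Lemma 3 with $g=2$ and small $\varepsilon$. For the second, assume $H_r=P_1\cup\dots\cup P_r$. By Lemma 3 with large $g$, it suffices to show that $L=d_r(s,f)$ is at most $k+1$ whenever it is finite. We use a parity argument in the manner of [1].

Subdivide edges so that a shortest $s$–$f$ path in $H_{r-1}-I_r$ has nodes $x_0,\dots,x_{k+1}$ spaced $L/(k+1)$ apart. Each $x_i$ lies on an $s$–$f$ path of cost at most $1$ in $H_{r-1}$. Passing through $s$ or through $f$, whichever is cheaper, gives a path $Q_i$ from $x_{i-1}$ to $x_i$ in $H_{r-1}$ of cost at most $1$.

The $k+1$ sets $Q_i\cap I_r$ are linearly dependent over $\mathbb F_2$. So for some nonempty index set $S$, the symmetric difference $J$ of the paths $Q_i$, $i\in S$, avoids $I_r$. Let $i\in S$ and $d_r(s,x_{i-1})<\theta<d_r(s,x_i)$. The cut $\{v:d_r(s,v)\le\theta\}$ separates the ends of $Q_i$ and of no other $Q_{i'}$, so an edge of $J$ crosses it. Integrating over $\theta$ gives $|S|L/(k+1)\le\ell(J)\le|S|$. $\square$

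**Theorem 1.** *Let $k\ge2$.*

1. *$\vec\rho_k(\gamma)=\infty$ for $0<\gamma<2$, and $\rho_k(\gamma)=\infty$ for $0<\gamma<1$.*
2. *$3\le\rho_k(\gamma)\le k+1$ for $1<\gamma<2$, and $\rho_k(\gamma)=3$ for $3/2<\gamma<2$.*
3. *$\vec\rho_k(\gamma)=\rho_k(\gamma)=1$ for $\gamma>2$.*

*Proof.* For the lower bounds, apply Lemma 2 to Example 1. For the upper bounds, apply Lemma 1 with Proposition 1 or with $R\le n^2$. $\square$

## 4. A Logarithmic Bound for All Evasion Policies

**Theorem 2.** *Fix $k$, $\nu>0$ and $\alpha>3+2\ln(2k+2)$. For sufficiently large $n$, every undirected $(k,\alpha)$-run on at most $n$ nodes has fewer than $n^{1+\nu}$ rounds. Consequently, $\rho_k(\gamma)\le3+2\ln(2k+2)$ for every $\gamma>1$.*

The second statement follows from the first by Lemma 1. Suppose that a run has at least $n^{1+\nu}$ rounds. We will find a round with $d_r(s,f)<\alpha$, which is a contradiction.

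The path $P_r$ comes close to $I_r$ in only $O(k)$ places. We cut it at some of these places and bridge each piece using earlier paths. Each bridge makes a detour, and the detours are bounded by a harmonic series.

Fix an integer $g>(4k+4)/\nu$, and then a small $\xi>0$ depending on $k,\alpha,g$. Put $\zeta=4k\xi$ and $\Delta=2g\zeta$. Implicit constants in this section may depend on all these parameters.

### 4.1. Preliminaries

We may assume that $P_r$ is a shortest $s$–$f$ path in $H_r-I_r$. Call a node of $P_r$ *hot* if it is within distance $\xi$ in $H_r$ of an end of an edge of $I_r$. It is then within $\xi$ of some such end in $H_r-I_r$ as well. For each end, the nodes of $P_r$ that are this close to it in $H_r-I_r$ span a subpath of cost at most $2\xi$.

Take these at most $2k$ subpaths and the single nodes $s$ and $f$, and merge those that intersect. We obtain node-disjoint *zones* $Z_0\ni s,\ Z_1,\dots,\ Z_m\ni f$ in this order along $P_r$. They contain all hot nodes, their total cost is at most $\zeta$, and $m\le2k+1$.

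The subpath from $Z_{j-1}$ to $Z_j$ is *link* $j$. Its first and last nodes are the *ports* $u_{2j-1}(r)$ and $u_{2j}(r)$.

Discard the exceptional rounds of Lemma 3 with $\varepsilon=1$. Round each link cost up to a multiple of $\xi$. A constant fraction $\mathcal F$ of the rounds have the same $m$ and the same rounded costs. For small $\xi$, Lemma 3 excludes $m=0$. Let $p_j$ be the sum of the first $j$ rounded costs, so that $p_0=0$ and $p_m\le1+m\xi$. We will shrink $\mathcal F$ further, but never change the networks $H_r$.

**Lemma 4.** *We can retain at least $n^{1+\nu/2}$ rounds and give each zone $Z_j(r)$ a label $\kappa_j(r)\in V$ such that:*

- **(L1)** *every node of $Z_j(r)$ is within $\Delta$ of $\kappa_j(r)$ in $H_r$;*
- **(L2)** *if $Z_j(r)$ and $Z_j(r')$ share a node, then $\kappa_j(r)=\kappa_j(r')$.*

*Proof.* We treat one $j$ at a time, by ball growing [2]. Let $U_i(r)$ be the ball of radius $2i\zeta$ in $H_r$ around the first node of $Z_j(r)$. Some $i\in\{0,\dots,g-1\}$ satisfies $|U_{i+1}(r)|\le n^{1/g}|U_i(r)|$. Losing a factor $O(\log n)$, assume that $i$ and $b=\lfloor\log_2|U_i(r)|\rfloor$ do not depend on $r$.

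Mark nodes independently with probability $2^{-b-2}n^{-1/g}$. Retain $r$ if exactly one node of $U_{i+1}(r)$ is marked and that node lies in $U_i(r)$. This node is the label. Each round is retained with probability at least $n^{-1/g}/8$, so some marking retains at least this fraction.

Property (L1) is clear. If the zones of $r'<r$ meet, then $U_i(r')\subseteq U_{i+1}(r)$, which gives (L2). The count follows from $(m+1)/g<\nu/2$. $\square$

For each port index $h$ we maintain a set $J_h$ of zone indices. The *state* of a round at $h$ is
$$S_h(r)=\big(u_h(r),\ (\kappa_j(r))_{j\in J_h}\big).$$
Start with $J_h=\{0,m\}$ and $N=n$, noting that $\kappa_0$ and $\kappa_m$ are constant by (L2). Put $K=n^{\nu/(12m^2+4)}$.

Suppose that, for some $h$ and $j\notin J_h$, the pair $(S_h,\kappa_j)$ takes at most $NK^2$ values on some set of at least $|\mathcal F|/K$ rounds of $\mathcal F$. Then replace $\mathcal F$ by that set, add $j$ to $J_h$, and replace $N$ by $NK^2$. This can happen at most $2m^2$ times. At the end $|\mathcal F|\ge NK^2$, every state takes at most $N$ values, and the following holds.

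**(S)** If $j\notin J_h$, every subset of $\mathcal F$ on which $(S_h,\kappa_j)$ takes at most $NK^2$ values has fewer than $|\mathcal F|/K$ rounds.

### 4.2. Partition into Cells

For distinct zone indices, write $x\to j$ if $j\in J_h$ for all ports $h$ of the links between zones $x$ and $j$. Start with the interval $[0,m]$. Split an interval $[x,y]$ into $[x,j]$ and $[j,y]$ whenever $x<j<y$ and either $x\to j$ or $y\to j$. Call the final intervals *cells*. The *detour* of a cell $[x,y]$ is
$$\delta=\min\Big(\{p_q-p_y:\ q\ge y,\ x\to q\}\ \cup\ \{p_x-p_q:\ q\le x,\ y\to q\}\Big).$$
The next estimate is in the spirit of the analysis of greedy online Steiner trees [9].

**Lemma 5.** *The detours of all cells sum to at most $p_m\ln(m+1)$.*

*Proof.* Since $x\to m$ and $y\to0$, we have $\delta\le\min\{p_x,\ p_m-p_y\}$.

Consider cells $[x,y]$ and $[x',y']$ with $y\le x'$. They were separated when some interval $[x_0,y_0]$ was split at an index $j$ with $y\le j\le x'$. If $x_0\to j$, then $x\to j$. If $y_0\to j$, then $y'\to j$. In either case one of the two detours is at most $p_{x'}-p_y$.

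Hence the $i$ cells with the largest detours leave $i+1$ gaps in $[0,p_m]$, each at least as long as the $i$-th largest detour. That detour is at most $p_m/(i+1)$, and there are at most $m$ cells. $\square$

### 4.3. Bridging a Cell

**Lemma 6.** *For each cell $[x,y]$ with detour $\delta$, fewer than $|\mathcal F|/m$ rounds of $\mathcal F$ violate*
$$d_r\big(u_{2x+1}(r),u_{2y}(r)\big)\le3(p_y-p_x)+2\delta+3m\zeta+(3k+2)\Delta.\tag{1}$$

*Proof.* Suppose that at least $|\mathcal F|/m$ rounds violate (1). By symmetry, assume $\delta=p_q-p_y$, where $q\ge y$ is the least index above $x$ with $x\to q$. We will connect both ports in (1) to zone $q$.

*Step 1: numbering the rounds.* Fix a value $\kappa$ of $\kappa_q$. For every $r\in\mathcal F$ with this label, choose a path of cost at most $\Delta$ from $\kappa$ to $u_{2q}(r)$ in $H_r$. Let $W_r$ be the union of the paths chosen up to round $r$. These connected graphs are nested, so they have nested spanning trees.

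List $\mathcal F$ by the label $\kappa_q$, and within a label by the depth-first preorder of $u_{2q}$ in the final tree. Number the list consecutively by binary strings of length $B=O(\log n)$. We claim the following.

**(O)** Given $|I|\le k$, the rounds with label $\kappa$ split into at most $2k+1$ intervals of the list with this property: if $r',r''<r$ lie in one interval, then $u_{2q}(r')$ and $u_{2q}(r'')$ are within $(3k+2)\Delta$ in $H_{r-1}-I$.

Indeed, deleting $I$ from the final tree cuts the preorder into at most $2k+1$ intervals, each inside one component. The tree path between the two ports then lies in $W_{r-1}-I$. A shortest path tree of $W_{r-1}$ rooted at $\kappa$ is broken by $I$ into at most $k+1$ pieces of diameter at most $2\Delta$. Every edge of $W_{r-1}$ costs at most $\Delta$. Hence any two nodes connected in $W_{r-1}-I$ are within $2(k+1)\Delta+k\Delta$ there.

*Step 2: choosing a prefix length.* Put $\tau=|\mathcal F|/(NK)\ge1$. For each round, take the least $l$ such that, for some $h\in[2x+1,2q]$, at most $\tau$ rounds of $\mathcal F$ agree with it both in $S_h$ and in the first $l$ bits. The length $l=B$ always qualifies.

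A set $\mathcal B$ of $\Omega(|\mathcal F|/\log n)$ violating rounds share the same $l$ and the same port $h=h^*$. Let $X(r)$ denote the first $l$ bits of the number of $r$. On $\mathcal B$:

- **(X1)** $(S_h,X)$ takes at most $2NK$ values for every $h\in[2x+1,2q]$;
- **(X2)** every value of $(S_{h^*},X)$ is taken at most $\tau$ times.

Property (X1) is trivial for $l=0$. Otherwise each relevant class at length $l-1$ has more than $\tau$ members in $\mathcal F$, and one more bit at most doubles the number of classes.

*Step 3: switching to an earlier round.* Let $\xi_t=\xi/4^t$ for $0\le t\le4m$, and let $\eta=\xi_{4m}$. Call a round $r$ *$t$-clear* of an edge set $I$ if

- none of its links begins with an edge of $I$, and
- all inner nodes of its links are farther than $\xi_t$ in $H_r$ from the ends of the edges of $I$.

The links of such a round avoid $I$. Every round $r$ is $0$-clear of $I_r$.

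Call a value of $\kappa_j$ *unsafe* for $I$ if some round of $\mathcal F$ with that label has an edge of $I$ in zone $j$. If $|I|\le k$, then by (L2) at most $k$ values are unsafe for each $j$.

The $i$-th *patch* of $r$ consists of the inner nodes of its links whose distance from $s$ along $P_r$ lies in $[i\eta,(i+1)\eta)$. Color each pair $r'<r$ by recording

- for each $j$, whether their $j$-th links begin with the same edge, and
- for each $i$ and $t$, whether their $i$-th patches are within $2\xi_t$ of each other in $H_r$.

Empty patches are at infinite distance from everything. The number of colors is constant.

Put $\mu_0=\lceil k(2m+1)+2k(1/\eta+1)\rceil$ and $\mu=2\mu_0+2k+1$. A *sunflower at $h$* is a sequence of rounds $r_1<\dots<r_\mu<r$ in which all pairs have the same color and, for each $j\notin J_h$, the labels $\kappa_j$ are pairwise distinct. Its *head* is $r$, and the other rounds are its *petals*.

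**(P)** Let $|I|\le k$ and $1\le t\le 4m$. If the head is $(t-1)$-clear of $I$, then all but at most $\mu_0$ petals are $t$-clear of $I$ and have safe $\kappa_j$ for every $j\notin J_h$. Call these petals *good*.

To see this, note that unsafe labels exclude at most $k(m+1)$ petals. If the $j$-th links of two petals began with the same edge of $I$, so would that of the head. Thus first edges exclude at most $km$ petals.

Finally, suppose that the $i$-th patches of two petals are within $\xi_t$ of the same end $v$ of an edge of $I$. Then they are within $2\xi_t$ of each other. By the common color, the head's $i$-th patch is within $2\xi_t$ of theirs. It is therefore within $2\xi_t+\eta+\xi_t\le\xi_{t-1}$ of $v$, a contradiction. So each pair $(v,i)$ excludes at most one petal, which proves (P).

*Step 4: finding a round that allows repeated switching.* Let $h_1,\dots,h_E$, where $E<4m$, be the sequence of port indices
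$$2y,\ 2y-1,\ \dots,\ 2x+2,\ \ 2x+1,\ \ 2x+2,\ \dots,\ 2q .$$
Let $t_0$ be the position of $2x+1$, and let $t^*\ge t_0$ be the position of $h^*$ in the ascending part.

We define sets $\mathcal B=\mathcal G_{E+1}\supseteq\mathcal G_E\supseteq\dots\supseteq\mathcal G_1$ in this order. The set $\mathcal G_t$ consists of the heads of those sunflowers at $h_t$ that lie in $\mathcal G_{t+1}$, whose members agree in $S_{h_t}$, and which satisfy the relevant condition below. We fix one such sunflower for each head.

- If $t>t^*$, the members agree in $X$.
- If $t=t^*$, their values of $X$ are distinct, and the length $\sigma_i$ of the common prefix of $X(r_i)$ and $X(r)$ strictly increases with $i$. Put $\sigma(r)=(\sigma_1,\dots,\sigma_\mu)$.
- If $t<t^*$, the members agree in $X$ and $\sigma$.

We claim that $\mathcal E=\mathcal G_{t+1}\setminus\mathcal G_t$ has at most $|\mathcal F|(\log n)^{O(1)}/K$ rounds. Note that $\mathcal E$ contains no sunflower of the required kind.

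Divide $\mathcal E$ into classes according to the quantities that must agree. By (X1) there are at most $2NK(B+1)^\mu$ classes, and at most $N$ if $t=t^*$. Call the labels $\kappa_j$ with $j\notin J_{h_t}$ *free*, and call $X$ free as well if $t=t^*$. In each class, select a maximal set of rounds that differ pairwise in every free quantity.

By Ramsey's theorem, there is a constant $M$ such that any $M$ rounds contain $\mu+1$ rounds whose pairs all have one color. If $t\ne t^*$, each selected set therefore has fewer than $M$ members.

If $t=t^*$, it has fewer than $(B+1)^M$ members. Otherwise, take its earliest round and sort the others by the length of their common $X$-prefix with that round. Keep the largest part and repeat. This produces $M$ rounds in which the common prefix length of a pair depends only on its earlier member and strictly increases with that member. Ramsey's theorem then gives a sunflower of the required kind.

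So at most $NK(\log n)^{O(1)}$ rounds are selected, which is at most $NK^2$ and at most $|\mathcal F|(\log n)^{O(1)}/K$. Every other round of $\mathcal E$ agrees with a selected round of its class in some free quantity. By (S), each free label accounts for fewer than $|\mathcal F|/K$ rounds. If $t=t^*$, then by (X2) the quantity $X$ accounts for at most $N(B+1)^M\tau$ rounds. This proves the claim.

Since $K$ is a positive power of $n$ and $|\mathcal B|=\Omega(|\mathcal F|/\log n)$, there is a round $r\in\mathcal G_1$.

*Step 5: building the bridge.* Take $I=I_r$. Two walkers start with $r$ as their current round, one at step $1$ and the other at step $t_0$. They stand at $u_{2y}(r)$ and $u_{2x+1}(r)$, respectively.

Before step $t$, a walker stands at port $h_t$ of a current round that belongs to $\mathcal G_t$ and is $(t-1)$-clear. It replaces this round by a good petal of its sunflower, which has the same node at that port. If $t<E$, it then follows the petal's path to port $h_{t+1}$.

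All petals precede $r$, so the walkers stay in $H_{r-1}$. Their links avoid $I_r$ by clearness. Suppose an ascending walker crosses zone $j$, where $x<j<q$. Since $x\not\to j$, some port $h\in[2x+1,2j]$ has $j\notin J_h$. At the last such port the walker obtained a safe label $\kappa_j$, and the following switches up to port $2j$ preserved it. So this zone avoids $I_r$. A descending walker is treated in the same way, since $y\not\to j$ for $x<j<y$.

Both walkers keep the label $\kappa_q(r)$, because $x\to q$. Both reach step $t^*$ with the values $X(r)$ and $\sigma(r)$. Hence, for either walker, the number of the $i$-th petal at that step begins with the first $\sigma_i$ bits of $X(r)$, followed by the opposite of the next bit.

These prefixes define $\mu$ disjoint blocks of consecutive rounds in the list. At most $2k$ blocks meet more than one interval of (O). Since $\mu>2\mu_0+2k$, some other index $i$ gives a good petal for both walkers, and both choose it. Later steps preserve $X$. By (O), the walkers finish within $d_r$-distance $(3k+2)\Delta$ of each other.

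Together they cross at most $3m$ zones, and their links cost at most
$$(p_y-p_x)+2(p_q-p_x)=3(p_y-p_x)+2\delta .$$
Thus $r$ satisfies (1), contradicting $r\in\mathcal B$. $\square$

*Proof of Theorem 2.* By Lemma 6, some $r\in\mathcal F$ satisfies (1) for every cell. Bridge the zones of $P_r$ at the ends of the cells by Lemma 3. With Lemma 5 we obtain
$$d_r(s,f)\le\big(3+2\ln(m+1)\big)(1+m\xi)+m\big(3m\zeta+(3k+2)\Delta\big)+(2g-1)\Big(2\zeta+\frac{m+1}{n}\Big).$$
Since $m\le2k+1$, the right-hand side is below $\alpha$ for small $\xi$ and large $n$. This contradicts Definition 2. $\square$

## 5. Networks That Nearly Attain the Bound

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every sufficiently large $k$, there is $\gamma_k>1$ with*
$$\rho_k(\gamma)\ge c\,\frac{\log k}{\log\log k}\qquad\text{for all }0<\gamma\le\gamma_k.$$

We first allow many source–destination pairs and raise the cost of the surviving routes one unit at a time. At the end we return to a single pair.

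We use the following consequence of a theorem of Erdős and Sachs [8]. For all $d,g\ge2$ there is a $d$-regular bipartite graph with girth above $g$ and $d^{O(g)}$ nodes. By König's theorem, it has a proper edge coloring with $d$ colors.

### 5.1. Systems and Substitution

Every node in this section has a *height* in $[0,1]$, and the cost of an edge is the difference between the heights of its ends. A *round* consists of a path of cost $1$ from height $0$ to height $1$, together with a set of blocked edges outside this path. A *bypass* of a round is a simple path between its ends that uses only edges of earlier rounds and avoids its blocked edges.

**Definition 3.** A *system* with budget $k$ and stretch $\beta$ is a list of rounds, each blocking at most $k$ edges, in which every bypass costs at least $\beta$. The rounds are partitioned into *groups* of equal size, and the rounds of a group have the same ends. The system is *serial* if each group is consecutive in the list.

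Writing $R$ for the number of rounds and $n$ for the number of nodes, consider two statements.

- $\mathsf M(\beta,k)$: for every integer $D\ge2$, there is a system with budget $k$, stretch $\beta$ and groups of size $D$, such that $R=\Omega(Dn)$ and $R\le D^{O(1)}$.
- $\mathsf S(\beta,k)$: for all integers $Q\ge D\ge2$, there is a serial system with budget $k$, stretch $\beta$ and groups of size $Q$, such that $R=\Omega(Dn)$ and $R\le Q^{O(1)}$.

The implicit constants may depend on $\beta$ and $k$. A single edge used $D$ times shows $\mathsf M(1,0)$.

We combine systems by gluing copies along a graph of large girth, a device familiar from constructions such as [12]. A *host* is a network with a list of rounds and some distinguished edges of a common cost $\lambda>0$, called *slots*. Slots are never blocked. Each slot is used by exactly $D$ rounds, and each round uses at most two slots. A *guest* is a system with stretch $\beta$ and $p$ groups of size $D$. Fix $0<w<1$ and put $b=\lceil\beta\rceil$. The *substitution* is built as follows.

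1. Subdivide every slot into $b$ equal edges, called *sockets*. Let $\Sigma$ be the set of all sockets.
2. Take a $p|\Sigma|$-regular bipartite graph with girth above $2b(\beta+2)/(w\lambda)$. Properly color its edges with the pairs $(j,\sigma)$, where $j$ is a group and $\sigma\in\Sigma$.
3. For each left node and each $j$, create a host copy *of type $j$*. For each right node and each $\sigma$, create a guest copy. Map the heights of this guest copy affinely onto the middle $1-w$ fraction of the height range of $\sigma$.
4. An edge of color $(j,\sigma)$ now specifies one host copy and one guest copy, and we call it an *incidence* between them. Delete $\sigma$ from the host copy, and join its lower and upper ends to the corresponding ends of group $j$ in the guest copy. The two new edges are *connectors*, each of cost $w\lambda/(2b)$.
5. When a round of a type-$j$ host copy makes the $i$-th use of a slot, let it follow the $i$-th round of group $j$ in each of the $b$ attached guest copies. It additionally blocks what these guest rounds block.

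Each round of each guest copy is used exactly once. An order of the new rounds is *consistent* if every host copy and every guest copy sees its rounds in their original order.

**Lemma 7.** *In a consistent order, a bypass $W$ of cost below $\beta+2$ yields a bypass of the corresponding host round. The latter costs at most $\ell(W)$ when each slot of that host round is priced at $(1-w)\beta\lambda$.*

*Proof.* The graph of incidences arises by splitting nodes of the bipartite graph, so its girth is no smaller. The number of connectors on $W$ is below this girth. Hence the incidences used by $W$ form a tree, which we root at the current host copy.

Both ends of $W$ lie in the root, and $W$ is simple. So it crosses every used incidence exactly twice, once by each connector. Call the resulting subpath, including the two connectors, an *excursion*. Replacing excursions by sockets, we obtain a simple path in every visited host copy.

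In a host copy other than the root, this path joins the ends of a socket without using that socket. Subdivision nodes have degree two, so the path visits both ends of the slot. The corresponding part of $W$ therefore costs at least $\lambda$.

In the root, the path uses whole slots and is a bypass of the host round. Every excursion costs at least as much as its socket, by the heights. Now consider an excursion at a socket of the current round. If it enters another host copy, it costs at least $\lambda$. Otherwise it contains a bypass of the current guest round, scaled by $(1-w)\lambda/b$. Since $b\ge\beta$, in both cases it costs at least $(1-w)\beta\lambda/b$. Summing over the $b$ sockets gives the stated price. $\square$

The hosts below have $\Omega(D)$ rounds per node and no more slots than nodes. Each new round uses at most $2b$ guest rounds. Thus the substitution again has $\Omega(D)$ rounds per node. For fixed $\beta,w,\lambda$, its size is polynomial in the sizes of the host and the guest. It remains to check the order and the stretch in each application.

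### 5.2. Raising the Stretch

**Lemma 8.** *For $\beta\ge1$, $\mathsf M(\beta,k)$ implies $\mathsf S(\beta-\frac12,\ 2+\lceil\beta\rceil k)$.*

*Proof.* The host has a path $a_1,\dots,a_Q$ at height $0$, a path $b_1,\dots,b_Q$ at height $1$, and slots $a_ib_i$. A *sweep* consists of $Q$ rounds. The $i$-th of them follows $a_1,\dots,a_i,b_i,\dots,b_Q$ and blocks $a_ia_{i+1}$ and $b_{i-1}b_i$. The host performs $D$ sweeps.

Every bypass of a host round must use its slot $a_ib_i$. With $w=1/(2\beta)$, Lemma 7 gives stretch $\beta-\frac12$.

To order the new rounds, go through the guest's list. At the $i$-th round of group $j$, perform the $i$-th sweep in all host copies of type $j$, one copy after another. This order is consistent. Taking the sweeps as groups makes the system serial. $\square$

**Lemma 9.** *For $\beta>0$, $\mathsf S(\beta,k)$ implies $\mathsf M(\beta+\frac32,\ 2+2\lceil\beta\rceil k)$.*

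*Proof.* Put $w=1/(4\beta+2)$ and $\lambda=(1-w)/2$. Let $F$ be a $D$-regular bipartite graph with girth above $2/w+1$ and $D^{O(1)}$ nodes.

For each node $u$ of $F$, the host has a path $(u,1),\dots,(u,D)$, and a slot from each $(u,i)$ to a new node $[u,i]$. For a left node $u$, the heights of $(u,i)$ and $[u,i]$ are $0$ and $\lambda$. For a right node they are $1$ and $1-\lambda$. For every edge $uv$ of $F$ and every $i$, add a *rung* between $[u,i]$ and $[v,i]$. It has cost $w$.

The host has phases $i=1,\dots,D$. Phase $i$ has one round for each edge $uv$ of $F$, with path
$$(u,D),\dots,(u,i),\ [u,i],\ [v,i],\ (v,i),\dots,(v,D).$$
This round blocks the edges $(u,i)(u,i-1)$ and $(v,i)(v,i-1)$.

Slots of later phases have not been used yet, so a bypass must traverse both current slots. Between them it joins $[u,i]$ to $[v,i]$ without the current rung. The rungs of this middle part trace a walk from $u$ to $v$ in $F$.

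- If the walk avoids the edge $uv$, the middle part costs at least $2$ by the girth.
- Otherwise it uses the rung of $uv$ from an earlier phase. It must change phase before and after this rung, and each change takes two slots. So it costs at least $4\lambda+w=2-w$.

By Lemma 7, the stretch is at least $(1-w)^2\beta+2-w\ge\beta+\frac32$.

Use a serial guest with $Q=D$, and number its groups in list order. Performing the host copies one after another, in order of type, is then consistent. The $D$ rounds of one edge $uv$ in one host copy form a group. $\square$

Starting from $\mathsf M(1,0)$, Lemmas 8 and 9 give $\mathsf M(i,k_i)$ for all integers $i\ge1$, where $k_1=0$ and $k_{i+1}=2+2i(2+ik_i)$. Hence
$$\mathsf S\big(i-\tfrac12,\ i^{O(i)}\big)\quad\text{holds for all integers }i\ge2.\tag{2}$$

### 5.3. Returning to One Source and One Destination

**Lemma 10.** *Suppose $\mathsf S(\beta,k)$ holds with $\beta>2$. Then for every $D\ge2$ there is a system with one group, stretch $\beta/2$ and budget $2^{\lceil\beta\rceil}(k+2)$, such that $R=\Omega(Dn)$ and $D\le R\le D^{O(1)}$.*

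*Proof.* Start with a single edge used $D$ times. Suppose we have a one-group system $Y$ with stretch $\alpha$, budget $k'$ and $Q\ge D$ rounds. Take a serial system $\Gamma$ from $\mathsf S(\beta,k)$ with groups $1,\dots,p$ of size $Q$, numbered in list order. Put $\lambda=(1-1/\beta)/2$ and scale $\Gamma$ to the heights $[\lambda,1-\lambda]$.

For each group $j$, add a *lower* copy of $Y$ on the heights $[0,\lambda]$ and an *upper* copy on $[1-\lambda,1]$. Join the destination of the lower copy and the source of the upper copy to the corresponding ends of group $j$ by zero-cost edges. Join the sources of the lower copies by a zero-cost path in the order $1,\dots,p$, ending at $s$. Join the destinations of the upper copies in the same way, ending at $f$.

The new rounds are the pairs $(j,i)$ in lexicographic order. Round $(j,i)$ goes from $s$ to lower copy $j$. It follows the $i$-th round of this copy, of group $j$, and of upper copy $j$, and then goes to $f$. It blocks what these three rounds block, and the edge between positions $j$ and $j-1$ on each of the two new paths.

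Copies with larger indices are still unused. So a bypass must cross lower copy $j$ and upper copy $j$, at a total cost of at least $2\lambda\alpha$. Between them there are two possibilities.

- It stays in $\Gamma$ and pays at least $\beta(1-2\lambda)=1$.
- It enters another copy of $Y$. Being simple, it must leave that copy at height $0$ or $1$. Since this part runs from height $\lambda$ to height $1-\lambda$, it again pays at least $1$.

The new system has stretch $(1-1/\beta)\alpha+1$ and budget $2k'+k+2$. It has $pQ\le Q^{O(1)}$ rounds, and still $\Omega(D)$ rounds per node. Each application multiplies $\beta-\alpha$ by $1-1/\beta$. After $\lceil\beta\rceil$ applications, the stretch is at least $\beta(1-1/e)\ge\beta/2$. $\square$

*Proof of Theorem 3.* Let $i\ge3$. By (2) and Lemma 10, for every $D$ there is a run with $\alpha=(2i-1)/4$, budget $i^{O(i)}$ and $z(H_R)=1$, such that $R=\Omega(Dn)$ and $D\le R\le D^{O(1)}$.

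Since $R\le n^2$, the number of nodes grows without bound with $D$. Also $n\le D^{O(1)}$, so $R\ge n^{1+\varepsilon}$ for some $\varepsilon>0$ depending only on $i$ and all large $D$. Lemma 2 now gives $\rho_k(\gamma)\ge(2i-1)/4$ for $\gamma\le1+\varepsilon/2$, provided that the budget of the run is at most $k$. We may take $i=\Omega(\log k/\log\log k)$. $\square$

## 6. Conclusions

We have bounded how much any evasion policy can gain over greedy evasion on polynomial horizons with a fixed budget. In directed networks, the unbounded two-epoch gap of [11] can persist on every horizon $n^\gamma$ with $\gamma<2$. In undirected networks, once $\gamma>1$, the greedy interdictor secures an $\Omega(1/\log k)$ fraction of his full-information value against every evader. No constant fraction holds for all $k$ and all $\gamma>1$.

Our instances also show a limit of the two-step heuristic in [11]. A greedy move in the first epoch forfeits almost the entire gain, and that heuristic makes this move.

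Some questions remain open. Theorems 2 and 3 differ by a factor of $\log\log k$, and we have not determined $\rho_k(\gamma)$ for $k\ge3$ and $1<\gamma\le3/2$. Our lower bounds use the semi-oracle or a suitably chosen ranking, and we do not claim them for every tie-breaking rule. Finally, Theorem 2 relies on Ramsey's theorem and needs very large $n$, so a version with moderate constants would be of interest.
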